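# A RANDOMIZED KERNEL METHOD FOR CONVEX QUADRATIC SYMMETRIC CONE OPTIMIZATION WITH CONSTANTLY MANY NEWTON MATRICES PER POLYNOMIAL BARRIER UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider convex quadratic optimization over an arbitrary symmetric cone of dimension $n$ and rank $r$, with a strictly feasible starting point given. The large-update method of Wang, El Ghami and Steihaug needs $O(\sqrt r\log r\log\frac r\varepsilon)$ iterations, each with a new Newton matrix. For every fixed $\delta>0$ we give a randomized method with $O(1+\Lambda/\log n)$ expected iterations, where $\Lambda=O(\log\frac r\varepsilon)$ for a normalized central start. An iteration inverts one Newton matrix and uses $O(n^{2+\delta})$ further expected operations, in exact real arithmetic with spectral decompositions. The expected total cost is $O(n^\omega(1+\Lambda/\log n))$ whenever matrices can be multiplied in $O(n^\omega)$ operations, $\omega>2$. For dense data and such a start, accuracy $n^{-O(1)}$ thus costs only a constant number of Newton matrix inversions.

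*Key words and phrases.* Interior-point methods, symmetric cones, kernel functions, randomized algorithms, matrix multiplication time.

## 1. Introduction

Let $(\mathcal V,\circ)$ be a Euclidean Jordan algebra (EJA) of dimension $n\ge2$ and rank $r$, with identity $e$, cone of squares $\mathcal K$ and quadratic representation $P(\cdot)$. Convex quadratic symmetric cone optimization (CQSCO) concerns the pair

$$(P)\qquad \min\Big\{\tfrac12\langle x,Qx\rangle+\langle c,x\rangle:\ \mathcal Ax=b,\ x\in\mathcal K\Big\},$$

$$(D)\qquad \max\Big\{b^Ty-\tfrac12\langle x,Qx\rangle:\ \mathcal A^Ty+s=Qx+c,\ s\in\mathcal K\Big\},$$

where $\mathcal A:\mathcal V\to\mathbf R^m$ is surjective and $Q$ is self-adjoint and positive semidefinite. It includes linear (LO), second-order cone and semidefinite optimization (SDO).

We are given a strictly feasible triple $(x^0,y^0,s^0)$ and seek a feasible triple with duality gap at most $\varepsilon$. With the data written for the trace inner product, put

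$$\varepsilon_0=\operatorname{tr}(x^0\circ s^0),\qquad \gamma=\frac{r\,\lambda_{\min}(P(x^0)^{1/2}s^0)}{\varepsilon_0}\in(0,1],\qquad \Lambda=\log\frac{r\varepsilon_0}{\gamma\varepsilon},\tag{1.1}$$

and assume $0<\varepsilon\le\varepsilon_0$. For the customary start $x^0\circ s^0=e$, we have $\Lambda=\log(r^2/\varepsilon)$.

Peng et al. [15] and Bai et al. [4] developed kernel functions to lower the iteration bounds of large-update interior-point methods (IPMs). Wang, El Ghami and Steihaug [20] used a parametric trigonometric kernel to obtain $O(\sqrt r\log r\log\frac r\varepsilon)$ iterations for CQSCO. Small-update methods save the factor $\log r$, see [21].

A second line of work makes the $\sqrt r$ short steps cheap on average by maintaining an inverse. This was done for LO by Cohen et al. [9], for second-order cones by Wei and Ye [22], and for SDO by Huang et al. [12]. For SDO with few constraints, see also [18, 23].

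The work closest to ours is that of Jiang, Kyng and Zöcklein [13] on LO. They reduce the barrier parameter by a constant factor, invert one matrix, and recenter by randomized coordinate mirror descent in $\tilde O(n^2)$ operations.

Table 1 compares these results. Throughout, $\omega\in(2,3]$ is any number such that matrices of order $n$ can be multiplied in $O(n^\omega)$ operations. In the earlier results, $\Lambda$ stands for the accuracy logarithm of the paper cited.

| Problem | Iterations | Operations for dense data | Ref. |
|---|---|---|---|
| CQSCO, large-update | $O(\sqrt r\log r\,\Lambda)$ | $O(n^\omega\sqrt r\log r\,\Lambda)$ | [20] |
| CQSCO, small-update | $O(\sqrt r\,\Lambda)$ | $O(n^\omega\sqrt r\,\Lambda)$ | [21] |
| SDO, $n=r(r+1)/2$ | $\tilde O(\sqrt r\,\Lambda)$ | $\tilde O((n^\omega+n^{9/4})\Lambda)$ | [12] |
| LO, randomized | $O(\Lambda)$ | $O(n^\omega\Lambda)$ | [13] |
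| CQSCO, randomized | $O(1+\Lambda/\log n)$ | $O(n^\omega(1+\Lambda/\log n))$ | this paper |

Table 1. Complexity results (in expectation for randomized methods)

Our aim is to prove the last row, in exact real arithmetic with spectral decompositions. The factor $\sqrt r\log r$ of [20] disappears, and the remaining logarithm is divided by $\log n$. The bound improves on [13] even for LO. We count Newton matrices, and many cheap sequential steps are taken between two of them. Their total cost is $O(n^{2+\delta})$, so for dense data our iteration has the same order of cost as one iteration of [20]. We claim no gain for sparse problems or in parallel depth.

From [13] we take the idea of recentering by importance-sampled mirror steps with a fixed inverse, and Lemma 3.1 is the Jordan-algebraic form of their monotonicity inequality. Their method takes about $n^2$ steps and relies on the separability of the orthant, whereas in a matrix block one coordinate affects the whole block. We overcome this in three ways.

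1. We weight each simple factor by its dimension divided by its rank. The total sampling weight then equals the barrier value, up to a shift and a residual term.
2. Each Newton matrix only has to reduce a scale-invariant divergence by a moderate factor. About $n$ steps suffice for that.
3. Steps within a factor are batched, which pays for the spectral decompositions.

The divergence and the logarithmic parametrization were used by Permenter [16, 17]. Our mirror map is the hyperbolic one of [11], analyzed as in matrix multiplicative weights [2, 8].

Section 2 collects facts on symmetric cones and on the kernel function. Section 3 describes and analyzes the method, and Section 4 concludes. The sampling routine is given in Appendix A.

## 2. Preliminaries

### 2.1. Analysis on symmetric cones

We refer to [10] for EJAs. Write $L(x)z=x\circ z$, and let $x\succeq z$ mean $x-z\in\mathcal K$. For $w\in\operatorname{int}\mathcal K$, the map $P(w)^{1/2}=P(w^{1/2})$ is a self-adjoint automorphism of $\mathcal K$ that sends $e$ to $w$. It satisfies $(P(w)^{1/2}x)^{-1}=P(w)^{-1/2}x^{-1}$.

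Let $\mathcal V=\bigoplus_j\mathcal V_j$ be the decomposition into simple factors, of dimensions $n_j$ and ranks $r_j$. The component of $x$ in $\mathcal V_j$ is $x^{(j)}$. Since $n_j\ge r_j(r_j+1)/2$,

$$\kappa_j:=n_j/r_j\ \ge\ (r_j+1)/2\ \ge\ 1.\tag{2.1}$$

From now on we use the inner product

$$\langle x,z\rangle:=\sum_j\kappa_j\operatorname{tr}(x^{(j)}\circ z^{(j)})=\operatorname{Tr}L(x\circ z)\tag{2.2}$$

and its norm $\|\cdot\|$. The second equality is [10, Proposition III.4.2]. This inner product is associative, $\mathcal K$ is self-dual for it, and $\langle e,e\rangle=n$.

To pass to (2.2), divide the $j$th components of $Qx$, $c$, $s$ and $\mathcal A^Ty$ by $\kappa_j$. The problem and its duality gap do not change. As $\kappa_j\le n$, the starting point now satisfies

$$\langle x^0,s^0\rangle=n\mu_0,\qquad s^0\succeq\underline\nu\,(x^0)^{-1},\qquad\text{where }\mu_0:=\frac{\varepsilon_0}n,\quad\underline\nu:=\frac{\gamma\mu_0}r.\tag{2.3}$$

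Let $|x|$ be the largest absolute eigenvalue of $x$. Then $|x|\le\|x\|$, and $|x|\le\|x\|/\sqrt{\kappa_j}$ for $x\in\mathcal V_j$. For $x\in\mathcal K$ we have $\|x\|\le\langle e,x\rangle$, and the eigenvalues of $L(x)$ lie in $[0,|x|]$.

**Theorem 2.1** (Golden–Thompson inequality, [19])**.** *In every EJA, $\operatorname{tr}\exp(x+z)\le\operatorname{tr}(\exp x\circ\exp z)$.*

Applying it in each factor gives $\langle e,\exp(x+z)\rangle\le\langle\exp x,\exp z\rangle$.

Fix a Jordan frame and an orthonormal basis $v_1,\dots,v_n$ adapted to its Peirce decomposition. For matrix factors, the coordinates are the matrix entries up to scaling. Put $I_j=\{i:v_i\in\mathcal V_j\}$. Each $v_i^2$ is a combination of at most two members of the frame, so all the numbers $\langle x,v_i^2\rangle$ can be computed in $O(n)$ operations.

*Model of computation.* Real arithmetic, scalar elementary functions and biased coin flips have unit cost. As in [20], spectral functions are evaluated exactly. In $\mathcal V_j$ we charge the classical cost $O(r_jn_j)$, which is $O(r_j^3)$ for matrices and $O(n_j)$ for a second-order cone.

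### 2.2. Properties of the kernel (barrier) function

We use the kernel function of Bai and Roos [5] and its barrier,

$$\psi(t)=t+\frac1t-2,\qquad \Psi(x)=\langle e,\psi(x)\rangle .$$

The proximity of $w,x\in\operatorname{int}\mathcal K$ is measured by

$$J(w,x):=\Psi(P(w)^{-1/2}x)=\langle x,w^{-1}\rangle+\langle w,x^{-1}\rangle-2n=-\langle w-x,w^{-1}-x^{-1}\rangle.\tag{2.4}$$

It is nonnegative, and it is unchanged when the same map $P(z)$, $z\in\operatorname{int}\mathcal K$, is applied to both arguments.

In logarithmic coordinates, define

$$\Phi(\xi):=\Psi(\exp\xi)+2n=\langle e,\exp\xi+\exp(-\xi)\rangle .$$

By [3], $\Phi$ is convex and $\nabla\Phi(\xi)=\exp\xi-\exp(-\xi)$. Also $|\xi|\le\log\Phi(\xi)$.

**Lemma 2.2.** *Let $x=\exp\xi$, $s=\exp(-\xi)$ and $|\Delta|\le1$. Then*

$$\Phi(\xi+\Delta)\le\Phi(\xi)+\langle x-s,\Delta\rangle+\langle x+s,\Delta^2\rangle .$$

*Proof.* We have $\exp(\pm\Delta)\preceq e\pm\Delta+\Delta^2$. Apply Theorem 2.1 to $(\xi,\Delta)$ and to $(-\xi,-\Delta)$, and add. □

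For the rest of the paper, fix an update factor $\rho\in[2,n]$ and put

$$M=9\rho n,\qquad \ell=\log(25n^2)>4.\tag{2.5}$$

Given $\xi^*\in\mathcal V$, write $x^*=\exp\xi^*$ and $s^*=\exp(-\xi^*)$, and define the Bregman distance

$$D(\xi):=\Phi(\xi)-\Phi(\xi^*)-\langle x^*-s^*,\xi-\xi^*\rangle\ \ge0.\tag{2.6}$$

**Lemma 2.3.** *If $\Psi(x^*)\le8\rho n$, then $D(0)\le\ell\,\Psi(x^*)$, and for all $\xi$,*

$$\Phi(\xi)\le2D(\xi)+2M\ell,\qquad \|\nabla D(\xi)\|\le2D(\xi)+3M\ell .$$

*Proof.* We have $\Phi(\xi^*)\le M$, so $|\xi^*|\le\log(9n^2)\le\ell-1$. For real $t\neq0$,

$$2t\sinh t=t\coth(t/2)\,(2\cosh t-2)\le(2+|t|)(2\cosh t-2).$$

Hence $D(0)=\langle x^*-s^*,\xi^*\rangle-\Psi(x^*)\le(1+|\xi^*|)\Psi(x^*)$, which is the first claim.

By (2.6),

$$\Phi(\xi)=D(\xi)-D(0)+2n+\langle x^*-s^*,\xi\rangle\le D(\xi)+2n+M\log\Phi(\xi).$$

The inequality $\log t\le t-1$ at $t=\Phi/(2M)$ gives $M\log\Phi\le\Phi/2+M\log(2M)-M$. Since $2n\le M$ and $\log(2M)\le\ell$, the second claim follows. The third follows from $\|\nabla D(\xi)\|\le\Phi(\xi)+\Phi(\xi^*)$. □

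## 3. A randomized kernel function-based IPM for CQSCO

### 3.1. Framework of the method

For $\nu\ge0$, consider the affine set

$$\mathcal F_\nu=\{(x,s):\ \mathcal Ax=b,\ \ \mathcal A^Ty+s=Qx+c+\nu(x^0)^{-1}\text{ for some }y\}.$$

The original problem has $\nu=0$; the shift only serves to reach its central path. Any two points of $\mathcal F_\nu$ satisfy

$$\langle x-x',s-s'\rangle=\langle x-x',Q(x-x')\rangle\ge0.\tag{3.1}$$

For $\mu>0$, let $x(\nu,\mu)$ minimize

$$\tfrac12\langle x,Qx\rangle+\langle c+\nu(x^0)^{-1},x\rangle-\mu\sum_j\kappa_j\log\det x^{(j)}$$

over $x\in\operatorname{int}\mathcal K$ with $\mathcal Ax=b$. The minimizer exists and is unique, because on this set the objective of $(P)$ is at least $\langle s^0,x\rangle$ plus a constant. The optimality conditions say that $(x(\nu,\mu),\mu\,x(\nu,\mu)^{-1})\in\mathcal F_\nu$. We call $(\nu,\mu)$ a *target* and $x(\nu,\mu)$ its *center*.

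The method keeps an estimate $w\in\operatorname{int}\mathcal K$ of the center. The scaling $(x,s)\mapsto(P(w)^{-1/2}x,\ \mu^{-1}P(w)^{1/2}s)$ maps $\mathcal F_\nu$ to a set $\overline{\mathcal F}$ of the same form, with data

$$\overline{\mathcal A}=\mathcal AP(w)^{1/2},\qquad \overline Q=\mu^{-1}P(w)^{1/2}QP(w)^{1/2},\qquad \bar c=\mu^{-1}P(w)^{1/2}(c+\nu(x^0)^{-1}).$$

Inequality (3.1) also holds in $\overline{\mathcal F}$. The center becomes a pair $(x^*,s^*)=(\exp\xi^*,\exp(-\xi^*))$ with $\Psi(x^*)=J(w,x(\nu,\mu))$. From here on, $D$ refers to this $\xi^*$.

For each $u\in\mathcal V$, exactly one $(x,s)\in\overline{\mathcal F}$ has $x+s=u$. It is determined by

$$(I+\overline Q)x-\overline{\mathcal A}^T\bar y=u-\bar c,\qquad\overline{\mathcal A}x=b.\tag{3.2}$$

The coefficient matrix is the usual scaled Newton matrix, as in [20, (3.13)]. The solution is an affine function $x=R(u)=Gu+R(0)$, where

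$$G=S-S\overline{\mathcal A}^T(\overline{\mathcal A}S\overline{\mathcal A}^T)^{-1}\overline{\mathcal A}S,\qquad S=(I+\overline Q)^{-1}.\tag{3.3}$$

Each computation of $R$ counts as one **iteration**.

For $\xi\in\mathcal V$, put $x=\exp\xi$ and $s=\exp(-\xi)$, and define the residual $F=F(\xi):=x-R(x+s)$. By construction,

$$(x-F,\ s+F)\in\overline{\mathcal F}.\tag{3.4}$$

Taking $\xi=0$ and undoing the scaling gives the point

$$\hat x=P(w)^{1/2}(e-F(0)),\qquad\hat s=\mu P(w)^{-1/2}(e+F(0))\tag{3.5}$$

of $\mathcal F_\nu$. Its multiplier is $\mu\bar y$, where $\bar y$ comes from (3.2) with $u=2e$.

The sampling weights at $\xi$ are

$$h_i=\langle x+s,v_i^2\rangle,\qquad F_i=\langle F,v_i\rangle,\qquad Z_i=h_i+F_i^2,\qquad Z_I=\sum_{i\in I}Z_i .$$

The $h_i$ are the diagonal entries of $L(x+s)$, and $x+s\succeq2e$. Thus (2.1) and (2.2) give

$$h_i\ge2,\qquad \Phi_j:=\sum_{i\in I_j}h_i=\kappa_j\operatorname{tr}(x+s)^{(j)}\ge r_j^2,\qquad Z:=\sum_{i=1}^nZ_i=\Phi(\xi)+\|F\|^2.\tag{3.6}$$

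We use the parameters

$$\beta=\frac1{3\ell},\qquad N=\lceil144^2\rho M\ell^5\rceil,\qquad k=\lceil\log_\rho(160\rho n)\rceil .$$

An **inner step** from $\xi$ is the following random move.

1. Choose a factor $j$ with probability $Z_{I_j}/Z$.
2. With probability $1-1/r_j$, put $\Delta=0$. Otherwise draw a *batch* $i_1,\dots,i_{r_j}$ independently from $I_j$, with probabilities $Z_i/Z_{I_j}$, and put
$$\Delta=-\beta\sum_{a=1}^{r_j}\frac{F_{i_a}}{Z_{i_a}}\,v_{i_a}.$$
3. If $\|\Delta\|^2\le\kappa_j$, move to $\xi_+=\xi+\Delta$. Otherwise reject $\Delta$ and put $\xi_+=\xi$.

Lemma A.1 shows how to simulate these steps without computing all of $F$. The complete method is stated in Figure 1.

```
Input: a strictly feasible (x⁰, y⁰, s⁰); an accuracy ε; a factor ρ in [2, n].
w := x⁰;  ν := μ₀;  μ := μ₀;
loop
    w_old := w;
    repeat                                           (one attempt)
        w := w_old;
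        do k times
            compute R for (w, ν, μ);
            draw T uniformly from {0, ..., N−1};
            starting from ξ = 0, take T inner steps (Lemma A.1);
            w := P(w)^{1/2} exp(ξ);
        compute R for (w, ν, μ);
    until ‖F(0)‖ ≤ 1/2;
    if ν = 0 and nμ ≤ ε then return the pair (3.5);
    if ν > γμ₀/r then ν := ν/ρ
    else if ν > 0 then ν := 0
    else μ := μ/ρ;
end loop
```

Figure 1. Randomized large-update IPM for CQSCO

### 3.2. Analysis of the method

We first show that $-F$ is a descent direction for the unknown function $D$.

**Lemma 3.1.** *For every $\xi$, one has $\langle\nabla D(\xi),F(\xi)\rangle\ge J(\exp\xi,x^*)+\|F(\xi)\|^2$.*

*Proof.* By (3.1) and (3.4), $\langle x-x^*-F,\ s-s^*+F\rangle\ge0$. Expand this, using $\nabla D=(x-x^*)-(s-s^*)$ and (2.4). □

The next lemma justifies the test that ends an attempt.

**Lemma 3.2.** *If $J(w,x(\nu,\mu))\le1/20$, then $\|F(0)\|\le1/2$. Whenever $\|F(0)\|\le1/2$, the pair (3.5) satisfies*

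$$\hat x\succeq\tfrac12w,\qquad\hat s\succeq\tfrac\mu2w^{-1},\qquad\langle\hat x,\hat s\rangle\le n\mu .$$

*Proof.* Lemma 3.1 gives $\|F(0)\|\le\|\nabla D(0)\|=\|x^*-s^*\|$. Since $(t-1/t)^2=\psi(t)(\psi(t)+4)$, the first hypothesis yields

$$\|x^*-s^*\|^2\le\Psi(x^*)(\Psi(x^*)+4)<\tfrac14 .$$

For the second part, use $e\pm F(0)\succeq e/2$ and $\langle\hat x,\hat s\rangle=\mu(n-\|F(0)\|^2)$. □

We now bound the growth of the proximity measure under an update of the target.

**Lemma 3.3.** *Every attempt starts with $J(w,x(\nu,\mu))\le8\rho n$.*

*Proof.* Write $(\nu',\mu')$ for the current target, $x'$ for its center, and $a=(x^0)^{-1}$. If $\mu'=\mu_0$, apply (3.1) to the center and to $(x^0,s^0+\nu'a)\in\mathcal F_{\nu'}$. Since $\nu'\le\mu_0$, this gives

$$\langle x',s^0+\nu'a\rangle+\mu_0\langle x^0,(x')^{-1}\rangle\le3n\mu_0.\tag{3.7}$$

For the first target we have $\nu'=\mu_0$ and $w=x^0$, so (3.7) yields $J(w,x')\le n$.

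For a later target, $w$ has passed the test at the preceding target $(\nu,\mu)$. Let $(\hat x,\hat s)$ be the corresponding pair (3.5). Apply (3.1) in $\mathcal F_0$ to $(\hat x,\hat s-\nu a)$ and $(x',\mu'(x')^{-1}-\nu'a)$. By Lemma 3.2,

$$\frac\mu2\langle x',w^{-1}\rangle+\frac{\mu'}2\langle w,(x')^{-1}\rangle\le n\mu+n\mu'+(\nu-\nu')\langle x',a\rangle.\tag{3.8}$$

If $\nu=\nu'=0$ and $\mu'=\mu/\rho$, this gives $J(w,x')\le2\rho n$.

Otherwise $\mu=\mu'=\mu_0$ and $\nu-\nu'\le\rho(\nu'+\underline\nu)$. By (2.3) and (3.7), the last term of (3.8) is at most $3\rho n\mu_0$. Hence $J(w,x')\le2n+6\rho n\le8\rho n$. □

The central estimate is the expected decrease in one inner step.

**Lemma 3.4.** *Suppose that $\Psi(x^*)\le8\rho n$, and put $\eta=\exp(-12\ell)$. An inner step from any $\xi$ satisfies*

$$\mathbf E\,D(\xi_+)\le D(\xi)-\beta\min\Big\{\frac{J(\exp\xi,x^*)}{\Phi(\xi)},\frac12\Big\}+\eta\,(D(\xi)+1).$$

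*Proof.* Let $q(z)=\langle x+s,z^2\rangle=\langle L(x+s)z,z\rangle$, a positive definite quadratic form. A batch is drawn in factor $j$ with probability $Z_{I_j}/(r_jZ)$. Condition on this event and write $\Delta=-\beta\sum_a\zeta_a$, where $\zeta_a=(F_{i_a}/Z_{i_a})v_{i_a}$. The $\zeta_a$ are independent, and

$$\mathbf E\zeta_a=\frac{F^{(j)}}{Z_{I_j}},\qquad \mathbf E\,q(\zeta_a)=\frac1{Z_{I_j}}\sum_{i\in I_j}\frac{h_iF_i^2}{Z_i}\le\frac{\|F^{(j)}\|^2}{Z_{I_j}} .$$

By (2.1) and (3.6), $|(x+s)^{(j)}|\le\Phi_j/\kappa_j\le2Z_{I_j}/r_j$. Therefore

$$\mathbf E\,q\Big(\sum_a\zeta_a\Big)\le r_j\,\mathbf E\,q(\zeta_1)+r_j^2\,q(\mathbf E\zeta_1)\le\frac{3r_j\|F^{(j)}\|^2}{Z_{I_j}} .$$

Next we bound the probability of rejection. Since $h_i\ge2$, we have $\|\zeta_a\|\le1/2$. Moreover,

$$\|\mathbf E\zeta_a\|=\frac{\|F^{(j)}\|}{\Phi_j+\|F^{(j)}\|^2}\le\frac1{2\sqrt{\Phi_j}}\le\frac1{2r_j}.$$

Thus $X=\|\sum_a\zeta_a\|$ satisfies $\mathbf EX^2\le(r_j+1)/4\le\kappa_j$. Changing one $\zeta_a$ changes $X$ by at most $1$. The bounded differences inequality [14] then gives $\Pr(X>\mathbf EX+t)\le\exp(-2t^2/r_j)$ for $t>0$. Rejection means $X>\sqrt{\kappa_j}/\beta$, so its probability is at most

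$$\exp\big(-2\kappa_j(3\ell-1)^2/r_j\big)\le\exp(-4\ell^2)\le\exp(-16\ell).$$

Removing the conditioning, the same bound holds for the probability of rejection, and

$$\mathbf E\Delta=-\frac{\beta F}Z,\qquad\mathbf E\,q(\Delta)\le\frac{3\beta^2\|F\|^2}Z\le\frac{\beta\|F\|^2}{2Z}.\tag{3.9}$$

An accepted step has $|\Delta|\le1$, so Lemma 2.2 gives

$$D(\xi_+)\le D(\xi)+\langle\nabla D(\xi),\Delta\rangle+q(\Delta).$$

For a rejected step this inequality holds after adding $n\|\nabla D(\xi)\|$ on the right, because $\|\Delta\|\le n$. Take expectations and use (3.9), Lemma 3.1 and Lemma 2.3 to obtain

$$\mathbf E\,D(\xi_+)\le D(\xi)-\beta\,\frac{J(\exp\xi,x^*)+\frac12\|F\|^2}{\Phi(\xi)+\|F\|^2}+n\exp(-16\ell)\,(2D(\xi)+3M\ell).$$

The fraction is at least the minimum in the statement. Each of $3n$, $M$ and $\ell$ is at most $\exp\ell$, so the last term is at most $\eta(D(\xi)+1)$. □

**Theorem 3.5.** *Let $1/20\le B\le8\rho n$ and $J(w,x(\nu,\mu))\le B$. With probability at least $1-1/(8\ell)$, one pass through the innermost loop of Figure 1 produces $w_+$ with $J(w_+,x(\nu,\mu))\le B/\rho$.*

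*Proof.* First let $\xi_0=0,\xi_1,\dots,\xi_N$ be generated by exact inner steps. Put $J_t=J(\exp\xi_t,x^*)$ and $Y_t=\min\{J_t/\Phi(\xi_t),1/2\}$.

We have $\rho,M\le\exp\ell$, $\ell^5\le\exp(2\ell)$ and $2\cdot144^2\le\exp(3\ell)$. Hence $N\le\exp(7\ell)$, and so

$$(1+\eta)^N\le2,\qquad 2N\eta M\le\tfrac1{20}\le B .$$

By Lemmas 2.3 and 3.4, for all $t\le N$,

$$\mathbf E\,D(\xi_t)+1\le2(\ell B+1)\le2M\ell,\qquad \mathbf E\,\Phi(\xi_t)\le6M\ell .$$

Summing the inequality of Lemma 3.4 and using $D\ge0$, we get

$$\beta\sum_{t<N}\mathbf EY_t\le\ell B+2N\eta M\ell\le2\ell B .$$

Thus $\mathbf EY_T\le6\ell^2B/N$. Apply Markov's inequality twice, each time with failure probability $1/(24\ell)$. With probability at least $1-1/(12\ell)$,

$$\Phi(\xi_T)\le144M\ell^2\qquad\text{and}\qquad Y_T\le\frac{144\ell^3B}N\le\frac B{144\rho M\ell^2}<\frac12 .$$

On this event, $J_T=Y_T\,\Phi(\xi_T)\le B/\rho$. By the invariance of $J$, we have $J_T=J(w_+,x(\nu,\mu))$. The simulation of Lemma A.1 adds at most $1/(24\ell)$ to the failure probability. □

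### 3.3. Complexity of the method

We assemble the bounds in four steps.

- **Step 1: iterations per target.** By Lemma 3.3, an attempt starts with $J\le B_0$, where $B_t=8\rho n/\rho^t$. The choice of $k$ gives $B_k\le1/20<B_{k-1}$ and $k\le2+\log_2(160n)\le3\ell$. Apply Theorem 3.5 with $B_0,\dots,B_{k-1}$ and then Lemma 3.2. Whatever happened earlier, the attempt passes the test with probability at least $1-k/(8\ell)>1/2$. A target therefore needs at most $2(k+1)$ iterations in expectation.

- **Step 2: number of targets.** After the first target, $\nu$ is divided $\lceil\log_\rho(r/\gamma)\rceil$ times and set to zero once. Then $\mu$ is divided $\lceil\log_\rho(\varepsilon_0/\varepsilon)\rceil$ times. There are at most $4+\Lambda/\log\rho$ targets.

- **Step 3: cost of computing $R$.** The matrix of $P(w^{1/2})$ can be written down in $O(n^2)$ operations. Formula (3.3) then needs a fixed number of matrix products and two inversions of positive definite matrices. This costs $O(n^\omega)$ by [7].

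  Suppose instead that $Q=UU^T$ is given in factored form, where $U$ has at most $p$ columns and $\max\{m,1\}\le p\le n$. Then $\overline Q=\overline U\,\overline U^T$ with $\overline U=\mu^{-1/2}P(w)^{1/2}U$, and
$$S=I-\overline U(I+\overline U^T\overline U)^{-1}\overline U^T.$$
All inversions now have order at most $p$. Every product has one dimension at most $p$, so it splits into $O((n/p)^2)$ products of order $p$. The cost is $O(n^2p^{\omega-2})$.

- **Step 4: cost of the inner steps.** We have $N=O(\rho^2n\log^5n)$. By Lemma A.1, the inner steps of one iteration take $O(\rho^2n^2\log^{10}n)$ expected operations, whatever happened earlier.

By Lemma 3.2, the returned pair is strictly feasible and has gap at most $n\mu\le\varepsilon$. Together with Steps 1, 2 and 4, this proves the main result.

**Theorem 3.6.** *Let a strictly feasible triple for $(P)$ and $(D)$ be given, let $\Lambda$ be as in (1.1), and let $2\le\rho\le n$. The algorithm of Figure 1 terminates almost surely. Its output is always strictly feasible with duality gap at most $\varepsilon$. The expected number of iterations is at most*

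$$2\Big(3+\frac{\log(160n)}{\log\rho}\Big)\Big(4+\frac\Lambda{\log\rho}\Big).$$

*In the model of Section 2.1, each iteration forms and inverts one Newton matrix and uses $O(\rho^2n^2\log^{10}n)$ further expected operations.*

**Corollary 3.7.** *Under the assumptions of Theorem 3.6, fix $\delta\in(0,1]$ and take $\rho=\max\{2,n^{\delta/3}\}$. The following bounds hold in expectation, with constants depending only on $\delta$ and the multiplication algorithm.*

(i) *The number of iterations is*
$$O\Big(1+\frac{\Lambda}{\log n}\Big),$$
*and each uses $O(n^{2+\delta})$ operations besides forming and inverting its Newton matrix.*

(ii) *If $\delta\le\omega-2$, the total number of operations is $O\big(n^\omega(1+\Lambda/\log n)\big)$.*

(iii) *If $Q=UU^T$ is given with at most $p$ columns in $U$, and $\max\{m,1\}\le p\le n$, the total number of operations is $O\big((n^2p^{\omega-2}+n^{2+\delta})(1+\Lambda/\log n)\big)$.*

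*Proof.* We have $\log\rho\ge\frac\delta3\log n$ and $\rho^2\log^{10}n=O(n^\delta)$. Apply Theorem 3.6 and Step 3. □

**Remark.** If $\varepsilon_0/\varepsilon$ and $1/\gamma$ are bounded by a fixed power of $n$, the expected number of iterations is $O(1)$ and the expected cost is $O(n^\omega)$. For SDO with one block of order $r$ and $m\ge1$ constraints, part (iii) then gives $O(r^4m^{\omega-2}+r^{4+2\delta})$. This avoids the term $r^{9/2}$ in the bound of [12]. For small $m$, the methods of [18, 23] remain faster.

## 4. Conclusions and remarks

From a strictly feasible start, CQSCO over any symmetric cone can be solved with $O(1+\Lambda/\log n)$ Newton matrices and $O(n^{2+\delta})$ further operations per matrix, both in expectation. Since any admissible $\omega>2$ may be used, the method runs in matrix multiplication time whatever the true exponent is.

The result is asymptotic. The constants and the powers of $\log n$ are large, and rounding errors have not been analyzed. We do not know whether the same bounds can be attained deterministically for cones with large matrix blocks.

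## Appendix A. A technical lemma

Computing all coordinates of $F$ would cost $O(n^2)$ per inner step. We avoid this with a tree of sketches and rejection sampling, a device known from fast IPMs such as [6].

We use the following bound from [1]. Let $\Gamma$ be a $d\times n$ matrix with independent uniform entries $\pm d^{-1/2}$. For a fixed $f\in\mathbf R^n$ and $0<\sigma<1$,

$$\Pr\big(\,\big|\|\Gamma f\|_2^2-\|f\|_2^2\big|>\sigma\|f\|_2^2\,\big)\le2\exp(-d\sigma^2/12).\tag{A.1}$$

**Lemma A.1.** *Given $R$, up to $N$ inner steps can be simulated in $O(Nn\log^5n)$ expected operations. The simulation always returns an element of $\mathcal V$. It can be coupled with the exact process so that the two agree with probability at least $1-1/(24\ell)$.*

*Proof.* *Preprocessing.* Take a balanced binary tree on the simple factors, and replace leaf $j$ by a balanced binary tree on $I_j$. Identify each node with its set $I$ of leaves, and let $\operatorname{ht}(I)$ be its height. The tree has fewer than $2n$ nodes and height $H$, where $1\le H\le2\lceil\log_2n\rceil$. Put $\alpha=1+1/H$.

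Draw $\Gamma$ as above, with $d=O(\log^3n)$ specified below, and let $\Gamma_i$ be its columns. Each $F_i$ is a known affine function of $(x,s)$. For every node $I$, store the matrix of the affine map $(x,s)\mapsto\sum_{i\in I}F_i\Gamma_i$. Working upward from the leaves, this costs $O(dn^2)$. At any $\xi$, the estimate

$$\widehat Z_I=\alpha^{2\operatorname{ht}(I)}\Big(\sum_{i\in I}h_i+\Big\|\sum_{i\in I}F_i\Gamma_i\Big\|_2^2\Big)$$

can then be computed in $O(dn)$ operations. At a leaf it equals $Z_i$ exactly, since $\|\Gamma_i\|_2=1$.

*Drawing an index.* A *descent* moves from a node $I$ to each child $I'$ with probability $\widehat Z_{I'}/\widehat Z_I$, and fails with the remaining probability. To draw from a node $I$, repeat descents from $I$ until one reaches a leaf. If $K=O(\log n)$ descents in a row fail, or if the two probabilities at some node add up to more than one, abort the simulation and return $\xi=0$. The factor $j$ of an inner step is chosen by drawing an index from the root, and a batch is drawn from the node $I_j$.

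*Correctness.* Call $\xi$ *good* for $\Gamma$ if every node satisfies

$$\alpha^{2\operatorname{ht}(I)-1}Z_I\le\widehat Z_I\le\alpha^{2\operatorname{ht}(I)+1}Z_I .$$

At a good point, the estimates of the two children of $I$ add up to at most $\alpha^{2\operatorname{ht}(I)-1}Z_I\le\widehat Z_I$. A descent from $I$ reaches leaf $i$ with probability exactly $Z_i/\widehat Z_I$. It therefore succeeds with probability at least $\alpha^{-2H-1}\ge\exp(-3)$. Conditionally on success, it returns $i$ with probability $Z_i/Z_I$, which does not depend on $\Gamma$.

For each fixed $\Gamma$, we can thus couple the simulation with the exact process until the latter reaches a point that is not good, or until $K$ descents in a row fail. The exact process has the same law for every $\Gamma$, so under this coupling it is independent of $\Gamma$. Apply (A.1) with $\sigma=1/(H+1)$ to every node at each of its points. There are at most $(n+1)N$ draws, so the two processes differ with probability at most

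$$4nN\exp\Big(-\frac d{12(H+1)^2}\Big)+(n+1)N\,(1-\exp(-3))^K .$$

Since $\log N=O(\log n)$, suitable $d=O(\log^3n)$ and $K=O(\log n)$ make this at most $1/(24\ell)$.

*Cost.* A draw, including the exact value of the selected $F_i$, costs $O(KHdn)=O(n\log^5n)$. A step makes one draw to choose $j$. With probability $1/r_j$, it makes $r_j$ more draws and recomputes $\exp(\pm\xi^{(j)})$ in $O(r_jn_j)$ operations. Updating the $h_i$ and their sums over the nodes costs $O(n)$. For every $\Gamma$, a step therefore costs $O(n\log^5n)$ in expectation. Since $N\ge n$, the preprocessing is also within the stated bound. □
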